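# When Forget-Only Unlearning Needs No Sufficient Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential family can forget a training example by subtracting it from a sufficient statistic. By the Darmois–Koopman–Pitman theorem, no other regular model has a sufficient statistic of fixed dimension. We ask whether another model can nevertheless forget while storing a fixed number of reals. For the Bayesian posterior mean, we show that exactly one other class can: the models whose *reciprocal* likelihood has finite rank. This classification holds for every positive continuous prior in regular scalar models and in linear regression, and for generic priors in all analytic models. We also determine how much must be stored. The posterior mean of a Cauchy sample needs exactly $2m+1$ numbers to support $m$ deletions, however large the sample. The posterior mode of the same sample needs at least $\lfloor n/2\rfloor$ numbers for one deletion. Student-$t$ regression has bounded memory exactly when its degrees of freedom are an odd integer. Our lower bounds concern mutual information at high output precision, and they apply to all randomized schemes satisfying Rényi unlearning.

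## 1 Introduction

In forget-only unlearning, a learner $\mathcal A$ sees a dataset $S$ and leaves behind a state $M$. An unlearner later receives $M$ and a request $U\subseteq S$, and must imitate $\mathcal A(S\setminus U)$ without seeing the retained data. Radić, Singhal and Sanyal (2026) showed that this can force the memorization $I(M;S)$ far above that of ordinary training. Their threshold learner, for instance, outputs one data point but must store about $m$ of them to support $m$ deletions. They leave open what form the extra information should take.

The familiar form is a sum. If the learner depends on its data through $\sum_i\phi(x_i)$, it can forget by subtraction (Cao and Yang, 2015). For Bayesian learners, this points to exponential families, the only regular models with a sufficient statistic of fixed dimension (Darmois, 1935; Koopman, 1936; Pitman, 1936).

> **Question 1.** Can a model with no finite-dimensional sufficient statistic support forget-only unlearning from a fixed number of reals?

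It can. Take the Cauchy model $p(x\mid\theta)\propto1/(1+(x-\theta)^2)$, whose minimal sufficient statistic is the whole sorted sample. Let $\mathcal A$ be the posterior mean, and let $\mu_j$ be the $j$-th posterior moment given $S$. Deleting $x$ multiplies the posterior by $1+(x-\theta)^2$, so
$$
\mathcal A(S\setminus\{x\})=\frac{(1+x^2)\mu_1-2x\mu_2+\mu_3}{(1+x^2)-2x\mu_1+\mu_2}.
$$
Three numbers therefore determine all $n$ retraining targets. We count the numbers that a scheme needs by the growth of $I(M;S)/\log(1/\sigma)$ as the output error $\sigma$ tends to zero.

**Corollary (Informal: Cauchy location).** *For large $n$, the Cauchy posterior mean needs exactly $2m+1$ numbers to support $m$ deletions. The posterior mode needs at least $\lfloor n/2\rfloor$ numbers to support one.*

The formula above works because $1/p(x\mid\theta)$ has *finite rank*: it is a finite sum of products of a function of $x$ and a function of $\theta$. In an exponential family, $\log p(x\mid\theta)$ has finite rank. These two mechanisms are unrelated, so there could be more.

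> **Question 2.** Which models support forget-only unlearning from a number of reals that is independent of $n$, and how many reals do they need?

**Theorem (Informal).** *Consider the posterior mean in an analytic model. Suppose that the parameter is scalar and consistently estimable, or the model is a linear regression, or the prior is generic. Then the memory needed for one deletion is bounded in $n$ if and only if $\log p(x\mid\theta)$ or $1/p(x\mid\theta)$ has finite rank. When only $1/p$ has finite rank, an explicit list of posterior moments supports $m$ deletions. For large $n$, its length is optimal up to an additive $m$, and exactly optimal in all our examples.*

The main work is the converse. The classical theorem constrains statistics that preserve the entire likelihood. An unlearner preserves much less: one expectation, under one prior, on a few subsamples, with the deleted values supplied for free. We show that, in the settings above, a non-exponential model lets the data move any finite list of posterior moments independently. This reduces memorization to the rank of a rational map, which we then bound.

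The closest work is that of Radić et al. (2026), whose unlearning definition and memorization measure we use. Their memorization results are lower bounds for targets with finitely many values. We treat real-valued targets, prove matching upper bounds, and identify what to store.

## 2 Preliminaries

**Datasets and requests.** The data space $\mathcal X\subseteq\mathbb R^p$ is open and convex. A dataset is a tuple $S\in\mathcal X^n$, and a request is a subtuple $U$ with $|U|\le m$, where $m\ge1$. A learner is a permutation-invariant map $\mathcal A$ from datasets to $\mathbb R^d$. We fix $\alpha>1$ and $0<\varepsilon<\infty$, and write $d_\alpha$ for the larger of the two Rényi divergences of order $\alpha$ between two laws.

**Memorization.** We distinguish the model that is released from the state that is stored. The state may take values in any measurable space.

**Definition 2.1 (Implementation).** Let $K\subset\mathcal X$ be compact. A *$\sigma$-accurate implementation* of $\mathcal A$ on $K$ is a pair of randomized maps $(\mathrm{Enc},\bar{\mathcal A})$ with the following property. For every $S\in K^n$ and every request $U$, the outputs
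$$\overline W=\bar{\mathcal A}(\mathrm{Enc}(S),U),\qquad W^\emptyset=\bar{\mathcal A}(\mathrm{Enc}(S\setminus U),\emptyset)$$
satisfy $d_\alpha(\overline W,W^\emptyset)\le\varepsilon$ and $\mathbb E\|W^\emptyset-\mathcal A(S\setminus U)\|_2^2\le\sigma^2$.

The first condition is the Rényi unlearning of Radić et al. (2026). The second is a mean-square form of their empty-request utility.

**Definition 2.2 (Memorization dimension).** Write $M=\mathrm{Enc}(S)$. Let $\mathrm{Mem}_K(\sigma)$ be the infimum, over $\sigma$-accurate implementations, of the supremum of $I(M;S)$ over distributions on $K^n$. Set
$$
D(n,m)=\sup_K\ \limsup_{\sigma\to0}\frac{\mathrm{Mem}_K(\sigma)}{\log(1/\sigma)}.
$$

Thus $D$ counts stored numbers at the precision of the output, as in the information dimension of Rényi (1959). Interleaving the digits of several numbers does not reduce it.

**Bayesian learners.** Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior. A function on $\Theta$ is *analytic* if it is real-analytic on a neighborhood of $\Theta$. A *model* is a jointly analytic loss $\ell(x,\theta)$ on $\mathcal X\times\Theta$, usually $-\log p(x\mid\theta)$. A *prior* is a continuous, strictly positive probability density $\pi$ on $\Theta$. Writing $\nu(f)=\int f\,d\nu$, define
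$$
r_U(\theta)=\exp\sum_{x\in U}\ell(x,\theta),\qquad \pi_S\propto\pi/r_S,\qquad \mathcal A(S)=\pi_S(\theta).
$$
Unless stated otherwise, $\mathcal A$ is this posterior mean. Its coordinates obey the standard case-deletion identity (Gelfand, Dey and Chang, 1992):
$$
\mathcal A_a(S\setminus U)=\frac{\pi_S(\theta_a r_U)}{\pi_S(r_U)}.\tag{1}
$$

A *score at $x$* is one of the functions $\theta\mapsto\partial\ell(x,\theta)/\partial x_c$. Note that the derivative is taken in the data. We also define
$$
V_j=\operatorname{span}\{r_U:U\in\mathcal X^j\},\qquad E_j=V_j+\sum_{a=1}^d\theta_aV_j,\qquad E_{\le m}=\sum_{j=0}^mE_j,
$$
and $h_m=\dim E_{\le m}$. Here $V_0$ consists of the constants.

**Definition 2.3 (Exponential and reciprocal models).** A model is *exponential of order $\rho$* if its scores and the constants span a space of dimension $\rho+1<\infty$. It is *reciprocal* if $\dim V_1<\infty$.

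Integrating the scores along segments shows that the first condition is the usual one:
$$\ell(x,\theta)=\langle\phi(x),\eta(\theta)\rangle+a(x)+b(\theta),$$
with analytic $\phi,\eta$ taking values in $\mathbb R^\rho$. In a reciprocal model every $h_m$ is finite, since $V_j$ is spanned by products of $j$ elements of $V_1$.

## 3 Unlearning from Posterior Moments

Identity (1) evaluates the posterior only on $E_{\le m}$. In a reciprocal model, it is therefore enough to store the posterior expectations of a basis of this space.

**Theorem 3.1.** *Fix any prior.*

1. *If the model is exponential of order $\rho$, then $D(n,m)\le\rho$.*
2. *If the model is reciprocal, then $\mathrm{Mem}_K(\sigma)\le(h_m-1)\log(1/\sigma)+C$ for all $\sigma\le1$, where $C$ does not depend on $n$ or $\sigma$. In particular, $D(n,m)\le h_m-1$.*

*Proof sketch.* Round the sufficient statistic, or the moments, to precision proportional to $\sigma$. Compute the target from the rounded values, and add Gaussian noise to hide the rounding error. The full proof is in Appendix B. ∎

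**Remark.** The moments can themselves be unlearned. If $f\in E_{\le m-1}$, then $fr_x\in E_{\le m}$ and $\pi_{S\setminus\{x\}}(f)=\pi_S(fr_x)/\pi_S(r_x)$. In exact arithmetic, a deletion therefore turns the state into that of a fresh run on the retained data with budget $m-1$.

## 4 Memorization for the Posterior Mean

We now show that there is no third mechanism. A *probe* $(U,a)$ is a request together with an output coordinate. To account for what the requests reveal, we split $S=(T,z)$ and place every request inside $T$. Whatever the answers then reveal about $z$ must come from $M$.

**Proposition 4.1.** *Let $\mathcal A$ be any learner. Fix probes $(U_i,a_i)_{i\le k}$, with each $U_i$ occupying fixed positions in $T$, and set*
$$\Phi(T,z)=\big(\mathcal A_{a_i}(S\setminus U_i)\big)_{i\le k}.$$
*Suppose that $\Phi$ is $C^1$ on an open set $O$, and that $\partial\Phi/\partial z$ has rank $k$ almost everywhere on $O$. If $S$ has a density and lies in $O\cap K^n$, then every $\sigma$-accurate implementation on $K$ satisfies*
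$$I(M;S)\ge(k-o(1))\log(1/\sigma)\qquad\text{as }\sigma\to0,$$
*uniformly over implementations. In particular, rank $k$ at one point of a $C^1$ map $\Phi$ implies $D(n,m)\ge k$.*

The posterior mean is analytic in $S$, so rank $k$ at one dataset implies rank $k$ at almost every dataset. Our lower bounds for it consequently hold for i.i.d. data from any compactly supported density.

### 4.1 Memorization Lower Bound

We consider three settings.

- **(S1) Scalar parameter, any prior.** Here $d=1$, and there is an open interval $\Theta_0\subset\Theta$ with the following property. For every open interval $J\subseteq\Theta_0$, some dataset has all minimizers of its total loss in $J$. Consistency of maximum likelihood implies this.
- **(S2) Linear regression, any prior.** Here $\mathcal X=\mathbb R^d\times\mathbb R$ and $\ell((x,y),\theta)=\psi(y-\langle x,\theta\rangle)$, with $\psi$ analytic on $\mathbb R$.
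- **(S3) Any model, generic prior.** The prior belongs to a dense $G_\delta$ set, in the supremum norm, that depends only on the model. The set is constructed in the proof of Lemma 4.3.

Let $f=(f_1,\dots,f_q)$ be analytic, with $1,f_1,\dots,f_q$ linearly independent. We call $f$ *free at size $N$* if the map $z\mapsto\pi_z(f)$ has rank $q$ at some point of $\mathcal X^N$.

**Lemma 4.2 (Posterior moments are free).** *Suppose the model is not exponential. In (S1) and (S2), every such $f$ is free at all large sizes. In any model, for each $f$ and each $N\ge q$, there is an open dense set of priors for which $f$ is free at size $N$.*

This lets us treat the posterior in (1) as an arbitrary linear functional $\nu$. Up to a factor, the derivative of that ratio with respect to $\nu$ is the function
$$
g^\nu_{U,a}=\nu(r_U)\,\theta_ar_U-\nu(\theta_ar_U)\,r_U .
$$
We call $k$ probes *independent* if their functions $g^\nu_{U_i,a_i}$ are linearly independent for some linear functional $\nu$.

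**Lemma 4.3.** *Suppose the model is not exponential and has $k$ independent probes with requests of size at most $m$. In each of (S1)–(S3), $D(n,m)\ge k$ for all large $n$. In (S3), it suffices that $n\ge(m+2)k$.*

**Lemma 4.4 (Counting probes).**

1. *If $r_{U_1},\dots,r_{U_k}$ are linearly independent, then the probes $(U_i,1)$ are independent.*
2. *A reciprocal model has $h_m-m-1$ independent probes with requests of size at most $m$. If $1\in V_1$, it has $h_m-1$.*

These lemmas give our main result.

**Theorem 4.5.** *In each of (S1)–(S3), $\sup_nD(n,1)$ is finite if and only if the model is exponential or reciprocal. More precisely, suppose the model is not exponential.*

1. *If it is reciprocal, then for each $m$ and all large $n$,*
$$h_m-m-1\le D(n,m)\le h_m-1,$$
*and $D(n,m)=h_m-1$ when $1\in V_1$.*
2. *If it is not reciprocal, then $D(n,1)\to\infty$. In (S3), $D(n,1)\ge\lfloor n/3\rfloor$.*
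3. *In either case, $D(n,m)\ge m+1$ for each $m$ and all large $n$.*

*Proof.* Part 1 combines Theorem 3.1, Lemma 4.3 and Lemma 4.4(2).

For part 2, the space $V_1$ is infinite-dimensional. Lemma 4.4(1) therefore supplies arbitrarily many independent singleton probes, and Lemma 4.3 applies.

For part 3, some ratio $r_x/r_{x'}$ is nonconstant, since otherwise $\ell(x,\theta)=a(x)+b(\theta)$ would be exponential. The $m+1$ functions $r_x^jr_{x'}^{m-j}$ are then linearly independent, and we conclude as in part 2.

The stated equivalence follows from part 2 and Theorem 3.1. ∎

Part 3 shows where the classical dichotomy reappears. Memory bounded in both $n$ and $m$ characterizes exponential models. Reciprocal models become possible once the deletion budget is fixed.

**Remark.** For $d\ge2$, some restriction on the model or the prior is necessary. Take
$$\ell(x,\theta)=\tfrac12(x_1-\theta_1)^2+\log\big(1+(x_2-\theta_2)^2\big)$$
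with the uniform prior on $[-1,1]^2$. This model is neither exponential nor reciprocal. However, its posterior factorizes, and treating the coordinates separately gives $D(n,1)\le1+3$. By Theorem 4.5, arbitrarily small perturbations of the prior raise this to at least $\lfloor n/3\rfloor$.

### 4.2 Instantiations of Theorem 4.5

Proofs of the following statements are in Appendix C.1.

**Location models.** An *exponential polynomial* is a finite linear combination of functions $u^je^{cu}$, with complex $c$ allowed.

**Proposition 4.6.** *Let $\mathcal X=\mathbb R$ and $\ell(x,\theta)=\psi(x-\theta)$, where $\psi$ is analytic with a unique global minimizer. For every prior, $D(n,1)$ is bounded if and only if $\psi$ or $e^\psi$ is an exponential polynomial. For fixed $m$ and large $n$:*

| Noise distribution | $D(n,m)$ |
|---|---|
| Gaussian | at most $1$ |
| Cauchy | $2m+1$ |
| Logistic | $4m+1$ |
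| Student $t_\kappa$, $\kappa$ an odd integer | $(\kappa+1)m+1$ |
| Student $t_\kappa$, any other $\kappa>0$ | tends to $\infty$ with $n$ |

**Robust regression.** In (S2), the memory for one deletion is either bounded or at least linear in $n$.

**Proposition 4.7.** *Consider (S2) with any prior.*

1. *If $\psi$ is a polynomial, then $D(n,m)$ is bounded in $n$ and $m$.*
2. *If $e^\psi$ is a polynomial of degree $q>0$, then $D(n,m)=\binom{d+qm+1}{d}-1$ for all large $n$.*
3. *Otherwise, $D(n,1)\ge\lfloor n/2\rfloor$.*

For example, regression with $t_3$ noise can forget one point using the posterior moments of degree at most five, and this count is optimal. With $t_2$ or $t_4$ noise, it needs at least $\lfloor n/2\rfloor$ numbers.

**Posterior mode.** The saving depends on the learner as well as the model.

**Proposition 4.8.** *Let $\mathcal A$ return a posterior mode in the Cauchy location model with the uniform prior on $[-1,1]$. Then $D(n,1)\ge\lfloor n/2\rfloor$.*

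## 5 Related Work and Discussion

Unlearning from sums goes back to Cao and Yang (2015); Tavory et al. (2026) give a recent construction. Identity (1) underlies case-deletion importance sampling (Gelfand et al., 1992; Epifani, MacEachern and Peruggia, 2008) and exact Bayesian unlearning (Nguyen, Low and Jaillet, 2020; Montcho, Rue and Filippone, 2026). These methods use the full posterior, samples from it, or a variational approximation. Families in which a power of the density is linear appear in information geometry as $\alpha$-families (Amari and Nagaoka, 2000). To our knowledge, the role of the power $-1$ in deletion has not been identified before.

For adding data, Orbanz (2009) shows that closed-form posterior updates require an exponential family, under regularity conditions. In streaming, unrestricted insertions and deletions reduce to linear sketches (Li, Nguyen and Woodruff, 2014), while restricted streams need not (Kallaugher and Price, 2020). Reciprocal models give a statistical instance of a similar gap, and Theorem 4.5 determines its extent.

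Ghazi et al. (2023) and Cherapanamjeri et al. (2025) bound the space needed to unlearn in discrete hypothesis classes. Jayraj et al. (2026) obtain a sharp bit count on a constructed family for a data-curation pipeline. They also repair a state under a shrinking budget, as we do in Section 3. These results do not classify statistical models. Our Proposition 4.1 combines the accounting over requests of Radić et al. (2026) with a continuum Fano argument (Duchi and Wainwright, 2013). Measuring information by a Jacobian rank follows Abelson (1980). The new converse ingredients are Lemmas 4.2–4.4.

Our results take $\sigma\to0$ at fixed $n$, so they concern high-precision unlearning, just as the Darmois–Koopman–Pitman theorem concerns exact sufficiency. At fixed $\sigma$, polynomial approximation of $r_U$ in (1) gives a state of size independent of $n$ in every model considered here. The theorem decides when $O(\log(1/\sigma))$ bits suffice with a leading constant independent of $n$. Two problems remain open: the optimal dependence on $\sigma$, uniformly in $n$, for the other models, and the classification of exceptional priors when $d\ge2$.

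## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.
- S. Amari and H. Nagaoka. *Methods of Information Geometry*. AMS, 2000.
- Y. Cao and J. Yang. Towards making systems forget with machine unlearning. *IEEE S&P*, 2015.
- Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari and A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
- G. Darmois. Sur les lois de probabilité à estimation exhaustive. *C. R. Acad. Sci. Paris*, 1935.
- J. Duchi and M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. Preprint, 2013.
- I. Epifani, S. MacEachern and M. Peruggia. Case-deletion importance sampling estimators: central limit theorems and related results. *Electron. J. Stat.*, 2008.
- A. Gelfand, D. Dey and H. Chang. Model determination using predictive distributions with implementation via sampling-based methods. *Bayesian Statistics 4*, 1992.
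- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari and C. Zhang. Ticketed learning–unlearning schemes. *COLT*, 2023.
- R. Hartshorne. *Algebraic Geometry*. Springer, 1977.
- P. Jayraj et al. Exact unlearning after data curation. arXiv:2610.33426, 2026.
- J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.
- B. Koopman. On distributions admitting a sufficient statistic. *Trans. AMS*, 1936.
- Y. Li, H. Nguyen and D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- I. Mironov. Rényi differential privacy. *IEEE CSF*, 2017.
- H. Montcho, H. Rue and M. Filippone. Coherent information deletion: Bayesian, generalized Bayesian and possibilistic unlearning. arXiv:2602.09061, 2026.
- Q. P. Nguyen, B. K. H. Low and P. Jaillet. Variational Bayesian unlearning. *NeurIPS*, 2020.
- P. Orbanz. Functional conjugacy in parametric Bayesian models. Manuscript, 2009.
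- E. Pitman. Sufficient statistics and intrinsic accuracy. *Proc. Cambridge Philos. Soc.*, 1936.
- L. Radić, V. Singhal and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- A. Rényi. On the dimension and entropy of probability distributions. *Acta Math. Acad. Sci. Hungar.*, 1959.
- A. Tavory, S. Gade, T. Sarig, N. Touitou and I. Guy. Exact unlearning via quantized sufficient statistics. arXiv:2610.07197, 2026.

## A Supporting Lemmas

We use the following standard facts. Write $\Delta(t)=\prod_{i<j}(t_j-t_i)$.

**Lemma A.1 (Event transfer; Mironov, 2017).** *If $d_\alpha(P,Q)\le\varepsilon$, then $P(B)\le(e^\varepsilon Q(B))^\gamma$ for every event $B$, where $\gamma=(\alpha-1)/\alpha$.*

**Lemma A.2 (Andréief's identity).** *For a finite measure $\mu$ and bounded measurable functions $f_a,s_b$, with all indices ranging from $0$ to $q$,*
$$\det[\mu(f_as_b)]=\frac1{(q+1)!}\int\det[f_a(t_c)]\,\det[s_b(t_c)]\,d\mu^{\otimes(q+1)}(t).$$

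**Lemma A.3 (Confluence).**

1. *Suppose that smooth functions $f_0,\dots,f_q$ of one variable have nonzero Wronskian at $\theta_0$. Then $\det[f_a(t_c)]/\Delta(t)$ is nonzero and has constant sign for distinct $t_c$ near $\theta_0$.*
2. *Suppose that $H(t,u)$ is smooth and $[\partial_t^a\partial_u^bH(0,0)]_{0\le a,b<k}$ is nonsingular. Then $[\tilde H(t_i,u_j)]_{i,j\le k}$ is nonsingular whenever the $t_i$ are distinct and small, the $u_j$ are distinct and small, and $\tilde H$ is sufficiently close to $H$ in $C^{2k}$ near the origin.*

*Proof.* Row and column operations show that dividing by $\Delta(t)$, respectively $\Delta(t)\Delta(u)$, leaves a determinant of divided differences. As the nodes merge, its entries converge to the corresponding derivatives divided by factorials. ∎

**Lemma A.4.** *Let $Y$ be an irreducible complex projective variety. If $B\subset Y$ is Zariski closed, and is empty or has codimension at least two, then every regular function on $Y\setminus B$ is constant.*

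*Proof.* The normalization $\tilde Y\to Y$ is finite, so the preimage of $B$ is empty or has codimension at least two. Regular functions on a normal variety extend across such sets (Hartshorne, 1977, II.6.3A). Since $\tilde Y$ is irreducible and projective, its regular functions are constant. ∎

## B Deferred Proofs from Section 3

*Proof of Theorem 3.1.* Set $c^2=\min\{1/2,\varepsilon/(4\alpha d)\}$. Suppose a deterministic scheme computes $\mathcal A(S\setminus U)$ within $c\sigma$, both from $(\mathrm{Enc}(S),U)$ and from $(\mathrm{Enc}(S\setminus U),\emptyset)$. Add noise $\mathcal N(0,\frac{\sigma^2}{2d}I_d)$ to its output.

The mean squared error is at most $c^2\sigma^2+\sigma^2/2\le\sigma^2$. The two Gaussian outputs have means within $2c\sigma$ of each other, so their Rényi divergence is at most $4\alpha dc^2\le\varepsilon$. It remains to construct deterministic schemes with few states, since $I(M;S)$ is at most the logarithm of the number of states.

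*Exponential models.* The posterior mean is a function of $|S|$ and $t=\sum_{x\in S}\phi(x)$. Its derivative in $t$ is $-\mathrm{Cov}(\theta,\eta(\theta))$ under the corresponding tilted prior, and is therefore bounded. Store $|S|$, and store $t$ rounded to a small multiple of $\sigma$. Delete by subtraction. For fixed $n$ and $K$, there are $O(\sigma^{-\rho})$ states.

*Reciprocal models.* Choose a basis $1,f_1,\dots,f_{h_m-1}$ of $E_{\le m}$, and store each $\pi_S(f_b)$ rounded to precision $\delta$. These numbers lie in a bounded interval independent of $n$.

For requests with entries in $K$, the coefficients of $r_U$ and $\theta_ar_U$ in this basis are bounded by compactness. Hence the numerator and denominator of (1) can be computed within $O(\delta)$. The denominator is at least $\min_{U,\theta}r_U(\theta)>0$. For small $\delta$, the ratio thus has error $O(\delta)$, uniformly in the dataset size. Taking $\delta$ to be a small multiple of $\sigma$ gives $O(\sigma^{-(h_m-1)})$ states. ∎

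## C Deferred Proofs from Section 4

*Proof of Proposition 4.1.* Put $Y=\Phi(T,z)$. The map $(T,z)\mapsto(T,Y)$ is a submersion almost everywhere on $O$, so $(T,Y)$ has a density. Let $p(y\mid T)$ be the conditional density of $Y$. Given $\beta\in(0,1/2)$, choose $L$ such that $\mathbb P[p(Y\mid T)>L]\le\beta$.

Let $\hat Y_i$ be coordinate $a_i$ of $\bar{\mathcal A}(M,U_i)$. For each fixed dataset, Markov's inequality and Lemma A.1 give
$$\mathbb P\big[|\hat Y_i-Y_i|>t\sigma\big]\le(e^\varepsilon/t^2)^\gamma.$$
Choose $t$ so that the right side is at most $\beta/k$. Then the event
$$B=\{\|\hat Y-Y\|_\infty\le t\sigma,\ \ p(Y\mid T)\le L\}$$
has probability at least $1-2\beta$. If $Y$ and $\hat Y$ are instead drawn independently given $T$, its probability is at most $L(2t\sigma)^k$.

The vector $\hat Y$ is generated from $(M,T)$ alone. Applying data processing, in the last step to the indicator of $B$, we obtain for small $\sigma$
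$$
I(M;S)\ge I(M;z\mid T)\ge I(\hat Y;Y\mid T)\ge(1-2\beta)\log\frac1{L(2t\sigma)^k}-\log2 .
$$
Neither $L$ nor $t$ depends on $\sigma$ or on the implementation. Let $\sigma\to0$ and then $\beta\to0$. For the final claim, take $S$ uniform on a small box around a point of rank $k$. ∎

*Proof of Lemma 4.2.* Differentiating under the integral sign gives
$$
\frac{\partial\pi_z(f)}{\partial z_{b,c}}=-\mathrm{Cov}_{\pi_z}\big(f,\ \partial_{x_c}\ell(z_b,\cdot)\big).\tag{2}
$$
Since the model is not exponential, there are points $z_1,\dots,z_q$, possibly repeated, and scores $s_b$ at $z_b$ such that $1,s_1,\dots,s_q$ are linearly independent. Put $f_0=s_0=1$. For any positive multiple $\mu$ of $\pi_z$, a Schur complement gives
$$
\det[\mu(f_as_b)]_{0\le a,b\le q}=\mu(1)^{q+1}\det[\mathrm{Cov}_{\pi_z}(f_a,s_b)]_{1\le a,b\le q}.\tag{3}
$$
Thus $f$ is free at size $N$ if (3) is nonzero for some $z\in\mathcal X^N$ that contains $z_1,\dots,z_q$. Write $\Xi(t)=\det[f_a(t_c)]\det[s_b(t_c)]$.

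*Setting (S1).* Linearly independent analytic functions have a Wronskian that is not identically zero. Choose $\theta_0\in\Theta_0$ where the Wronskians of $(f_a)$ and $(s_b)$ are both nonzero. By Lemma A.3(1), there is an open interval $J\subseteq\Theta_0$ around $\theta_0$ such that $\Xi$ is nonzero, with one sign, at all points of $J^{q+1}$ with distinct coordinates.

Take a dataset $w$ whose total loss $\Lambda$ has all its minimizers in $J$. Subtract a constant so that $\min_\Theta\Lambda=0$. There are then $\delta>0$ and a nonempty open interval $J'\subseteq J$ such that
$$\Lambda\ge\delta\ \text{ on }\Theta\setminus J,\qquad \Lambda\le\frac{\delta}{2(q+1)}\ \text{ on }J'.$$

For large $N$, form $z\in\mathcal X^N$ from $z_1,\dots,z_q$, together with $L$ copies of $w$ and fewer than $|w|$ extra copies of $z_1$. Its posterior is proportional to $\mu=v(\theta)e^{-L\Lambda(\theta)}d\theta$, where $v$ lies between two positive constants independent of $N$.

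Apply Lemma A.2. The integrand has one sign on $J^{q+1}$, and the subset $(J')^{q+1}$ alone contributes at least $ce^{-L\delta/2}$ in absolute value. The complement of $J^{q+1}$ contributes at most $Ce^{-L\delta}$. Here $c,C>0$ do not depend on $N$. Hence (3) is nonzero for all large $N$.

*Setting (S2).* The function $\psi$ is not a polynomial, since otherwise the model would be exponential. Each derivative of $\psi$ therefore has countably many zeros, and we can choose $y_0$ with $\psi^{(j)}(y_0)\ne0$ for all $j\ge1$.

Consider the score $s_x(\theta)=\psi'(y_0-\langle x,\theta\rangle)$ at $(x,y_0)$. For every multi-index $\mathbf j$, the derivative $\partial_x^{\mathbf j}s_x|_{x=0}$ is a nonzero multiple of $\theta^{\mathbf j}$.

The covariance matrix of $f$ under $\pi$ is nonsingular, and polynomials are dense in $C(\Theta)$. Hence the vectors $\mathrm{Cov}_\pi(f,\theta^{\mathbf j})$, for $\mathbf j\in\{0,\dots,L\}^d$, span $\mathbb R^q$ for some $L$.

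For any $N\ge(L+1)^d$, let $z$ consist of the points $(\tau\mathbf j,y_0)$ for these $\mathbf j$, padded with copies of $(0,y_0)$. As $\tau\to0$, the density $\pi_z$ converges uniformly to $\pi$. Meanwhile, difference quotients of the scores $s_{\tau\mathbf j}$ converge uniformly to nonzero multiples of the monomials $\theta^{\mathbf j}$. So the columns (2) span $\mathbb R^q$ for small $\tau>0$.

*Generic priors.* Pad $z_1,\dots,z_q$ arbitrarily to size $N$, and take $\mu=\pi/r_z$. The left side of (3) is then a continuous polynomial $P(\pi)$ on $C(\Theta)$.

Both factors of $\Xi$ are nonzero analytic functions, so $\Xi(t)\ne0$ for some $t\in\Theta^{q+1}$. Let $\pi$ converge weakly to the uniform distribution on $t_0,\dots,t_q$. Then $P(\pi)$ converges to a positive multiple of $\Xi(t)$, so $P(\pi_1)\ne0$ for some prior $\pi_1$.

For any prior $\pi$, the polynomial $\tau\mapsto P((1-\tau)\pi+\tau\pi_1)$ is nonzero and has finitely many roots. The open set $\{P\ne0\}$ is therefore dense among priors. ∎

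*Proof of Lemma 4.3.* Let $(U_i,a_i)_{i\le k}$ be independent probes. Let $T$ be the concatenation of the $U_i$, so that $|T|\le mk$. Define
$$F=\operatorname{span}\{r_{U_i},\ \theta_{a_i}r_{U_i}:i\le k\},\qquad \Psi_i(\nu)=\frac{\nu(\theta_{a_i}r_{U_i})}{\nu(r_{U_i})}\quad(\nu\in F^*).$$
For $z\in\mathcal X^{n-|T|}$, let $\nu_z\in F^*$ be given by $\nu_z(g)=\pi_z(g/r_T)$. By (1), $\Phi(T,z)=\Psi(\nu_z)$.

The derivative of $\Psi_i$ at $\nu$ in a direction $\lambda\in F^*$ is $\lambda(g^\nu_{U_i,a_i})/\nu(r_{U_i})^2$. Since the probes are independent, $\Psi$ has rank $k$ outside a proper algebraic subset of $F^*$.

Choose a basis $1,f_1,\dots,f_q$ of the span of $F/r_T$ and the constants. Here $q\le2k$. Suppose that $f$ is free at size $n-|T|$, with full rank at $z_0$. The map $(z,c)\mapsto(c,c\,\pi_z(f))$ is then a submersion near $(z_0,1)$. Restriction of functionals to a subspace is linear and surjective, so $(z,c)\mapsto c\nu_z\in F^*$ is also a submersion there.

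Its image is open, and so contains a point where $\Psi$ has rank $k$. At a preimage of that point, $(z,c)\mapsto\Psi(c\nu_z)$ has rank $k$. This map equals $\Phi(T,z)$ and does not depend on $c$. Proposition 4.1 gives $D(n,m)\ge k$.

In (S1) and (S2), Lemma 4.2 supplies freeness for all large $n$. For (S3), fix one list of $k$ independent probes for each pair $(k,m)$ that admits one. Intersect the open dense sets of Lemma 4.2 over these lists and over all $n\ge(m+2)k$. The priors form a relatively open subset of a closed affine subspace of $C(\Theta)$. By Baire's theorem, this countable intersection is a dense $G_\delta$ set. ∎

*Proof of Lemma 4.4.* For part 1, let $\nu$ be evaluation at a point $t\in\Theta$. Then
$$g^\nu_{U_i,1}=r_{U_i}(t)\,(\theta_1-t_1)\,r_{U_i}.$$
These functions are linearly independent, because $r_{U_i}(t)>0$ and multiplication by $\theta_1-t_1$ is injective on continuous functions on $\Theta$.

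For part 2, we first prove the following claim for each $j\ge0$.

*Claim. For $\nu\in E_j^*$ outside a proper algebraic subset, every $\lambda\in E_j^*$ that annihilates all $g^\nu_{U,a}$ with $|U|=j$ is a multiple of $\nu$.*

Complexify $V_j$ and $E_j$. Let $Y\subseteq\mathbb P(V_j\otimes\mathbb C)$ be the Zariski closure of $\{[r_U]:U\in\mathcal X^j\}$. The coordinates of $r_U$ are analytic on the connected set $\mathcal X^j$. So if a product of two polynomials vanishes at every $r_U$, one of the factors does, and $Y$ is irreducible.

The assumption on $\lambda$ says that
$$
\nu(r)\,\lambda(\theta_ar)=\nu(\theta_ar)\,\lambda(r)\qquad(a=1,\dots,d)\tag{4}
$$
whenever $r=r_U$. These are homogeneous quadratic equations in $r$, so they hold on all of $Y$.

For each $[r]\in Y$, the functions $r$ and $\theta_1r$ are linearly independent over $\mathbb C$. Hence the set of pairs $([r],\nu)$, with $\nu$ complex, that satisfy $\nu(r)=\nu(\theta_1r)=0$ is a vector bundle over $Y$. Its total dimension is $\dim Y+\dim E_j-2$. Project it onto the $\nu$ coordinate. By the fibre dimension theorem, for $\nu$ outside a proper algebraic subset, the set
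$$B_\nu=\{[r]\in Y:\nu(r)=\nu(\theta_1r)=0\}$$
is empty or has codimension at least two in $Y$. We also exclude $\nu$ that vanish on $V_j$. The real points of a proper complex algebraic subset form a proper real algebraic subset, so we may take $\nu$ real.

By (4), the ratios $\lambda(r)/\nu(r)$ and $\lambda(\theta_1r)/\nu(\theta_1r)$ agree wherever both are defined. Together they define a regular function on $Y\setminus B_\nu$. By Lemma A.4, it is a constant $c$.

On the dense open set where $\nu(r)\ne0$, we thus have $\lambda(r)=c\nu(r)$, and (4) gives $\lambda(\theta_ar)=c\nu(\theta_ar)$ for every $a$. Both identities extend to $Y$. The functions $r_U$ and $\theta_ar_U$ span $E_j$, so $\lambda=c\nu$. This proves the claim.

Now choose $\nu\in E_{\le m}^*$ whose restriction to each $E_j$ is nonzero and satisfies the claim. This is possible because each restriction map is surjective. Let $R\subseteq E_{\le m}$ be the span of all $g^\nu_{U,a}$ with $|U|\le m$.

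A functional that annihilates $R$ equals $c_j\nu$ on each $E_j$, so it is determined linearly by $(c_0,\dots,c_m)$. Therefore $\dim R\ge h_m-m-1$. If $1\in V_1$, the spaces $E_j$ are nested and $E_{\le m}=E_m$, which gives $\dim R\ge h_m-1$. A basis of $R$ chosen among the $g^\nu_{U,a}$ yields the required probes. ∎

### C.1 Deferred Proofs from Section 4.2

*Proof of Proposition 4.6.* Let $u_0$ minimize $\psi$. The loss of the single observation $\theta_0+u_0$ is uniquely minimized at $\theta_0$, so (S1) holds.

For an analytic $g$ on $\mathbb R$, suppose the functions $\theta\mapsto g(x-\theta)$ span a finite-dimensional space. That space contains all their derivatives in $x$. Hence $g$ solves a nontrivial linear differential equation with constant coefficients, first on an interval and then on $\mathbb R$ by analyticity. So $g$ is an exponential polynomial. Conversely, the translates of an exponential polynomial span a finite-dimensional space.

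Apply this to $g=\psi'$ and to $g=e^\psi$, noting that $\psi'$ is an exponential polynomial exactly when $\psi$ is. Theorem 4.5 then gives the first assertion.

The Gaussian model is exponential of order one. In every other row of the table, $\psi'$ has complex poles, so the model is not exponential.

For logistic noise, $e^{\psi(u)}=e^u+2+e^{-u}$. Thus $V_1=\operatorname{span}\{e^{-\theta},1,e^\theta\}$, and $E_{\le m}$ has the basis $\{e^{j\theta},\theta e^{j\theta}:|j|\le m\}$. Hence $h_m-1=4m+1$.

For Student noise, $e^{\psi(u)}\propto(1+u^2/\kappa)^{(\kappa+1)/2}$. Unless $\kappa$ is an odd integer, this has no entire extension and is not an exponential polynomial. For odd $\kappa$, its translates span the polynomials of degree at most $\kappa+1$. Hence $h_m-1=(\kappa+1)m+1$. The Cauchy model is the case $\kappa=1$.

In each reciprocal case $1\in V_1$, so Theorem 4.5 gives equality. ∎

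*Proof of Proposition 4.7.* If $\psi$ is a polynomial, the model is exponential, and part 1 follows from Theorem 3.1.

In part 2, $\psi$ is not a polynomial. As computed in the proof of Lemma 4.2, the derivatives of the scores in $x$ then include every monomial, so the scores cannot span a finite-dimensional space. Differentiating $e^{\psi(y-\langle x,\theta\rangle)}$ in $x$ at $0$ shows that $V_1$ consists of all polynomials of degree at most $q$. Therefore $1\in V_1$, and $E_{\le m}$ consists of all polynomials of degree at most $qm+1$. Apply Theorem 4.5.

For part 3, let $k=\lfloor n/2\rfloor$. Choose $y_0$ at which no derivative of $\psi$ or $e^\psi$ of positive order vanishes. Consider the data points $\xi(t)=((t,0,\dots,0),y_0)$, and write
$$r_t=e^{\psi(y_0-t\theta_1)},\qquad s_u=\partial_u\ell(\xi(u),\cdot)=-\theta_1\psi'(y_0-u\theta_1).$$
Let $T=(\xi(t_i))_{i\le k}$ and $z=(\xi(u_j))_{j\le k}$, appending $\xi(0)$ to $z$ if $n$ is odd. For a probability measure $\nu$, define
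$$b_\nu(t)=\frac{\nu(\theta_1r_t)}{\nu(r_t)},\qquad H_\nu(t,u)=\nu\big((\theta_1-b_\nu(t))\,r_t\,s_u\big).$$
By (1) and (2),
$$\frac{\partial}{\partial u_j}\mathcal A_1(S\setminus\{\xi(t_i)\})=-\frac{H_{\pi_S}(t_i,u_j)}{\pi_S(r_{t_i})}.$$
As all $t_i,u_j\to0$, the density $\pi_S$ converges uniformly to $\pi$. Hence $H_{\pi_S}\to H_\pi$ in $C^{2k}$ near the origin.

The $a$-th derivative of $(\theta_1-b_\pi(t))r_t$ at $t=0$ is a polynomial in $\theta_1$ of degree exactly $a+1$, by the choice of $y_0$. It has mean zero under $\pi$. The $b$-th derivative of $s_u$ at $u=0$ is a nonzero multiple of $\theta_1^{b+1}$.

It follows that $[\partial_t^a\partial_u^bH_\pi(0,0)]_{0\le a,b<k}$ is a product of three invertible matrices: a triangular matrix, the covariance matrix of $(\theta_1,\theta_1^2,\dots,\theta_1^k)$ under $\pi$, and a diagonal matrix. By Lemma A.3(2), the Jacobian has rank $k$ for small distinct $t_i$ and small distinct $u_j$. Proposition 4.1 completes the proof. ∎

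*Proof of Proposition 4.8.* Let $\psi(u)=\log(1+u^2)$ and $k=\lfloor n/2\rfloor\ge1$, and restrict the data to $(-1/2,1/2)$. Every minimizer of the total loss lies in the convex hull of the data. The loss is strictly convex there, since $\psi''>0$ on $(-1,1)$. The mode is therefore unique, and it is smooth in the data by the implicit function theorem.

Take $T=(x_1,\dots,x_k)$ with distinct entries and $z=(z_1,\dots,z_k)$ with distinct entries. Append $0$ to $z$ if $n$ is odd. The mode $w_i$ after deleting $x_i$ solves
$$\sum_{x\in S}\psi'(x-w_i)=\psi'(x_i-w_i).$$
Since $\psi'$ is injective on $(-1,1)$, the equality $w_i=w_j$ would force $x_i=x_j$. So the $w_i$ are distinct, and they tend to $0$ with the data. Implicit differentiation gives
$$\frac{\partial w_i}{\partial z_j}=\frac{\psi''(z_j-w_i)}{\sum_{x\in S\setminus\{x_i\}}\psi''(x-w_i)}.$$

It remains to show that $[\psi''(z_j-w_i)]$ is nonsingular for data near $0$. Set
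$$H(t,u)=\psi''(u-t)=\int_{\mathbb R}e^{\mathrm i\omega(u-t)}\,|\omega|e^{-|\omega|}\,d\omega .$$
The matrix $[\partial_t^a\partial_u^bH(0,0)]_{0\le a,b<k}$ is the Gram matrix of the functions $(\mathrm i\omega)^a$ under the weight $|\omega|e^{-|\omega|}$, so it is positive definite. Lemma A.3(2) gives rank $k$, and Proposition 4.1 gives $D(n,1)\ge k$. ∎
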